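# On the Convergence of Actor-Critic from Any Initial Policy: The Linear Quadratic Regulator with a Lagging Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for actor-critic on the linear quadratic regulator start from a stabilizing policy, and keep it stable by making the critic accurate or the actor slow. We show that these precautions are unnecessary when the actor takes proximal natural gradient steps and the critic takes relaxed Bellman backups. On every stabilizable system, the iteration converges linearly to the optimal pair from every initial gain and every positive definite critic. This holds for all positive actor stepsizes, all critic stepsizes in $(0,1)$, and any bounded number of critic steps per actor step. The transient has polynomial length, and a model-free version needs $\widetilde O(1/\epsilon)$ simulator samples. On controllable systems, we also prove that optimistic policy iteration converges from every such initialization, with a bound on the number of policy updates that is independent of how long each policy is evaluated. In contrast, solving the critic's equation exactly can create exponentially many destabilizing attractors. The proofs use a potential that remains finite and monotone while the policy is unstable.

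## 1 Introduction

An actor-critic method (Konda and Tsitsiklis, 2000) improves a policy using an action-value function that is itself still being learned. Yang et al. (2019) chose the linear quadratic regulator (LQR) with ergodic cost to investigate why this coupling can be unstable. The causes they suggest include the stepsizes and the asynchrony of the two updates. Their theorem guards against both: it starts from a stabilizing policy, evaluates each policy almost exactly, and takes a small actor step. There is a good reason for such care. An unstable policy has infinite cost and no action-value function, and Bellman backups under it can inflate the critic exponentially fast.

In this paper, we prove that the coupled iteration recovers from this situation by itself. It needs no discounting, projection, restart, or relation between the two stepsizes (Theorem 4.2). For a greedy actor and full backups on a controllable system, the critic may even run arbitrarily far ahead of the actor (Theorem 4.3). Theorem 4.2 tolerates errors in the backups, which gives a polynomial sample complexity from any initial policy (Theorem 4.4). The lag of the critic is in fact useful, since exact solution of its Bellman equation destroys global convergence (Proposition 3.1).

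Two bodies of earlier work are closest.

(i) *Policy optimization for LQR.* Fazel et al. (2018) and Yang et al. (2019) assume a stabilizing initial policy. So do Ju, Kotsalis and Lan (2022), who obtain $\widetilde O(1/\epsilon)$ samples on one trajectory with an accurate critic. The single-timescale results of Zhou and Lu (2023) and Chen, Duan and Zhao (2024) assume that all iterates are uniformly stabilizing. The nearest result is due to Na and Lee (2026). They analyze one exact backup per actor step, with a stabilizing initial gain and a sufficiently small explicit actor step. The residual recursion (5.4) and the comparison behind (5.6) below appear in their proof. Lamperski (2020) and Perdomo, Umenberger and Simchowitz (2021) avoid a stabilizing start by adding an outer loop that anneals a discount factor.

(ii) *Optimistic, or modified, policy iteration* (Puterman and Shin, 1978). For LQR, value iteration converges from every positive semidefinite start, whereas policy iteration needs a stabilizing gain (Hewer, 1971). For the methods in between, discounting makes the positive part of the Bellman residual decay, an idea used by Tsitsiklis (2002). Without discounting, the standard theorem assumes that this positive part is zero initially (Bertsekas, 2017). To our knowledge, convergence without such an assumption was not known for LQR. It is false for nonlinear systems (Appendix A.2).

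**Notation.** For symmetric $H$, we write $H[z]=z^\top Hz$, and $H_+$ for its positive part. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm fro}$. For $\Theta\succ0$, let $|H|_\Theta=\|\Theta^{-1/2}H\Theta^{-1/2}\|_{\rm fro}$.

## 2 Background

### 2.1 Actor-Critic Algorithm

Yang et al. (2019) view actor-critic as a method for a bilevel program. The lower level finds the action-value function of the current policy by minimizing a Bellman error. The upper level changes the policy so as to lower that function. Their analysis solves the lower level accurately before each upper-level step. We study the coupled dynamics directly, including at policies that have no action-value function.

### 2.2 Linear Quadratic Regulator

Let $z=(x,u)\in\mathbb R^d\times\mathbb R^k$ and $n=d+k$. The dynamics and cost are
$$x'=Mz+w,\qquad c(z)=C[z],\qquad M=(A\ \ B),\qquad C=\operatorname{diag}(Q,R)\succ0,$$
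with independent noises $w\sim N(0,\Psi)$, $\Psi\succ 0$. The policy $\pi_K$ draws $u\sim N(-Kx,\sigma^2I)$. A gain $K$ is *stabilizing* if $A-BK$ has spectral radius less than one. Its ergodic cost is then
$$J(K)=\operatorname{tr}[P_K(\Psi+\sigma^2BB^\top)]+\sigma^2\operatorname{tr}R,$$
where $P_K=Q+K^\top RK+(A-BK)^\top P_K(A-BK)$ (Yang et al., 2019, Proposition 3.1).

A critic is a symmetric $n\times n$ matrix $\Theta$, with blocks $\Theta^{ij}$ corresponding to $(x,u)$. It represents the function $\Theta[z]$ up to an additive constant. For any $K$, stabilizing or not, the ergodic Bellman operator acts on critics by
$$\mathcal T_K\Theta=C+L_K^\top\Theta L_K,\qquad L_K=\Pi_KM,\qquad \Pi_K=\begin{pmatrix}I\\-K\end{pmatrix}.$$
If $\Theta^{22}\succ0$, the greedy gain is $K_\Theta=(\Theta^{22})^{-1}\Theta^{21}$, and we put $\mathcal T\Theta=\mathcal T_{K_\Theta}\Theta$. Completing the square gives
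$$G_K(\Theta):=\mathcal T_K\Theta-\mathcal T\Theta=M^\top(K-K_\Theta)^\top\Theta^{22}(K-K_\Theta)M\succeq0.\tag{2.1}$$
Both $\mathcal T_K$ and $\mathcal T$ preserve the semidefinite order.

If $(A,B)$ is stabilizable, let $P^*$ be the stabilizing solution of the Riccati equation. The optimal pair is $\Theta^*=C+M^\top P^*M$ and $K^*=K_{\Theta^*}$, and $\mathcal T\Theta^*=\Theta^*$. With $L_*=L_{K^*}$ and $\kappa=\lambda_{\max}(C^{-1}\Theta^*)\ge1$, we have
$$L_*^\top\Theta^*L_*\preceq(1-1/\kappa)\Theta^*,\qquad \mathcal T(a\Theta^*)=a\Theta^*+(1-a)C\quad(a>0).\tag{2.2}$$

## 3 Actor-Critic Algorithm for LQR

### 3.1 The Exact Critic Has Spurious Attractors

With off-policy data, the equation $\Theta=\mathcal T_K\Theta$ can usually be solved even when $K$ is unstable. Its solution $\Theta_K$ is the target of a least-squares or gradient temporal difference critic. The following example builds on the familiar fact that the Riccati equation has non-stabilizing solutions.

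**Proposition 3.1.** *For every $d$ there is a controllable system on which the natural gradient iteration $K\leftarrow K-\gamma(\Theta_K^{22}K-\Theta_K^{21})$ has at least $2^d-1$ non-stabilizing attracting fixed points, for all sufficiently small $\gamma>0$. The same holds for the implicit step (3.1) below with the exact critic $\Theta_K$, for every $\gamma>0$.*

The proof is in Appendix A.1.

### 3.2 Natural Actor-Critic with a Lagging Critic

**Algorithm 1.** The inputs are any gain $K_0$, any $\Theta_0\succ0$, stepsizes $\gamma\in(0,\infty]$ and $\alpha\in(0,1]$, a tolerance $\zeta\ge0$, and integer *actor times* $0=t_0<t_1<\cdots$. For $t=0,1,\dots$, do the following.

- **Actor step.** If $t$ is not an actor time, set $K_{t+1}=K_t$. Otherwise solve
$$K_{t+1}=K_t-\gamma\,(\Theta_t^{22}K_{t+1}-\Theta_t^{21}).\tag{3.1}$$
- **Critic step.** Produce a symmetric $\Theta_{t+1}$ such that
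$$e^{-\zeta}\Theta_t'\preceq\Theta_{t+1}\preceq e^{\zeta}\Theta_t',\qquad\text{where }\ \Theta_t'=(1-\alpha)\Theta_t+\alpha\mathcal T_{K_{t+1}}\Theta_t.\tag{3.2}$$

We call $[t_j,t_{j+1}]$ a *round*.

Step (3.1) is the implicit form of the natural gradient step of Yang et al. (2019). At each state $x$, the new mean action minimizes $\Theta_t[(x,u)]+\gamma^{-1}\|u+K_tx\|^2$. It is therefore the Kullback–Leibler proximal step for Gaussian policies of fixed covariance. The explicit form can diverge by overshooting this quadratic (Na and Lee, 2026, §V).

For $\gamma=\infty$ we set $K_{t+1}=K_{\Theta_t}$. Optimistic policy iteration is the case $\gamma=\infty$, $\alpha=1$, $\zeta=0$.

### 3.3 Extension to the Model-Free Setting

Suppose a simulator returns $c(z)$ and a noisy next state for any query $z$. Let $S=\Pi_{K_{t+1}}^\top\Theta_t\Pi_{K_{t+1}}$. Draw independent $v_1,\dots,v_N\sim N(0,I_n)$, query $z_i=\|S\|^{1/2}\Theta_t^{-1/2}v_i$, and set
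$$\xi_i=c(z_i)+S[x_i']-\Theta_t[z_i],\qquad 
\Theta_{t+1}=\Theta_t+\frac{\alpha}{2N\|S\|}\sum_{i=1}^N\xi_i\,\Theta_t^{1/2}(v_iv_i^\top-I)\Theta_t^{1/2}.\tag{3.3}$$
This is an off-policy TD(0) step preconditioned by the inverse feature covariance, as in Nedić and Bertsekas (2003). Because the features are centered, no estimate of the average cost is needed. That cost may be infinite.

## 4 Theoretical Results

**Assumption 4.1.** The pair $(A,B)$ is stabilizable, and $\Lambda\ge2$ is an upper bound on
$$n,\ \sigma,\ \|A\|,\ \|B\|,\ \|\Psi\|,\ \|C^{-1}\|,\ \|\Theta^*\|,\ \|K_0\|,\ \|\Theta_0\|,\ \|\Theta_0^{-1}\|,\ 1/\alpha,\ 1/\gamma.$$

Only stabilizability is a restriction, and it is necessary. The number $\Lambda$ records the size of the instance. Below, $\Lambda^{O(1)}$ denotes a power of $\Lambda$ with an absolute exponent.

**Theorem 4.2 (Convergence from any initial policy).** *Under Assumption 4.1, there is $\Upsilon=\Lambda^{O(1)}$ such that the following hold whenever $\zeta\le1/\Upsilon$.*

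*(i) If $\alpha\le1-1/\Lambda$ and all rounds have length at most $m\le\Lambda$, then for every $t$,*
$$\|K_t-K^*\|+\|\Theta_t-\Theta^*\|\le e^{\Upsilon-t/\Upsilon}+\Upsilon\zeta.$$

*(ii) If every $t$ is an actor time, then $\alpha$ may take any value in $[1/\Lambda,1]$, and the bound improves to $\Upsilon e^{-t/\Upsilon}+\Upsilon\zeta$.*

*In both cases $\mathcal T_{K_{t+1}}\Theta_t\preceq\Upsilon\Theta_t$ for every $t$.*

*Proof sketch.* Take the positive part of the Bellman residual $\mathcal T_K\Theta-\Theta$, measured in the metric defined by $\Theta$. Its squared Frobenius norm cannot increase under either exact update. If it barely decreases under a critic step, the positive part is nearly invariant under the closed loop. If it also barely decreases under an actor step, the positive part is nearly independent of the action. It then describes a growing mode that no control can influence, and stabilizability forces it to be small compared with $\|\Theta\|$. Hence a large critic shrinks in all but polynomially many rounds. The full argument is in §5.1. ∎

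Every $\alpha\in(0,1)$, $\gamma>0$ and $m<\infty$ satisfies (i) for some $\Lambda$. Thus, with exact backups, every such choice converges and no tuning is required.

Part (i) must allow an exponentially large transient. If $A-BK_1$ has an eigenvalue of modulus $\varrho>1$, a first round of $m$ exact steps inflates the critic along the corresponding mode by at least $(1-\alpha+\alpha\varrho^2)^m$. The theorem shows that the transient still has polynomial length.

Our second result removes the bound on the round lengths. A *trajectory* is a sequence $z_l=(x_l,u_l)$ with $x_{l+1}=Mz_l$. If $(A,B)$ is controllable, there is $b\ge1$ such that every $z$ is

- the first point of a trajectory $z_0,\dots,z_{d+1}$ that ends at $0$, and
- the last point of some trajectory $z_0,\dots,z_{d+1}$,

where in each case $\sum_lC[z_l]\le b\,C[z]$. The cheapest such trajectories are linear in $z$.

**Theorem 4.3 (Optimistic policy iteration).** *Under Assumption 4.1, let $(A,B)$ be controllable, $\gamma=\infty$, $\alpha=1$ and $\zeta=0$. There is $\Upsilon=(\Lambda b)^{O(1)}$ such that, for every sequence of actor times and all $j\ge\Upsilon$,*
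$$\|K_{t_j+1}-K^*\|+\|\Theta_{t_j}-\Theta^*\|\le e^{\Upsilon-j/\Upsilon}.$$

The proof is in §5.2. Unstable policies may be evaluated for arbitrarily long, and the bound on the number of policy updates does not change.

**Theorem 4.4 (Sample complexity).** *In the setting of Theorem 4.2(i), use the critic step (3.3). There is $\Upsilon=\Lambda^{O(1)}$ such that, for all $\epsilon,p\in(0,1/2)$, the choices*
$$T=\lceil\Upsilon\log(1/\epsilon)\rceil,\qquad N=\lceil\Upsilon\epsilon^{-1}\log^4(T/p)\rceil$$
*give a stabilizing $K_T$ with $J(K_T)-J(K^*)\le\epsilon$, with probability at least $1-p$. On this event the query covariances have norm $\Lambda^{O(1)}$ after $\Lambda^{O(1)}$ steps. If $m=1$, this bound holds at all steps.*

The proof is in §5.3. The dependence on $\epsilon$ matches Ju, Kotsalis and Lan (2022). The settings differ: they use one trajectory and a stabilizing start, while we use a simulator and an arbitrary start.

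## 5 Proofs of the Main Results

In the proofs, $\Upsilon$ denotes a polynomial bound that may change from line to line. "Coordinates in which $\Theta=I$" means that each quadratic form $H$ is replaced by $\Theta^{-1/2}H\Theta^{-1/2}$, and each linear map $L$ by $\Theta^{1/2}L\Theta^{-1/2}$.

### 5.1 Proof of Theorem 4.2

We impose finitely many conditions of the form $\zeta\le1/\Upsilon$, the first being $\zeta\le\alpha/4$. Put $r=1/(2\Lambda)$. Since $C\succeq2rI$ and $e^{-\zeta}(1+\alpha)\ge1$, induction gives $\Theta_t\succeq rI$ for all $t$.

At an actor time, $K_{t+1}-K_{\Theta_t}=(I+\gamma\Theta_t^{22})^{-1}(K_t-K_{\Theta_t})$. By (2.1),
$$G_{K_{t+1}}(\Theta_t)\preceq(1-\eta)G_{K_t}(\Theta_t),\qquad \eta:=\frac{r}{\gamma^{-1}+r}\ge1/\Upsilon.\tag{5.1}$$

**Step 1. A monotone potential.** For a pair $(K,\Theta)$ with $\Theta\succ0$, define
$$\Delta=\mathcal T_K\Theta-\Theta,\qquad F=\Theta^{1/2}(\Theta^{-1/2}\Delta\Theta^{-1/2})_+\Theta^{1/2},$$
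$$V=|F|_\Theta^2,\qquad g=\operatorname{tr}\big(\Theta^{-1}F\Theta^{-1}G_K(\Theta)\big).$$
Then $F\succeq0$ and $F\succeq\Delta$. If $H\succeq\Delta+W$ with $W\succeq0$, then
$$|H|_\Theta^2-V\ge|H-F|_\Theta^2+2\operatorname{tr}(\Theta^{-1}F\Theta^{-1}W).\tag{5.2}$$
Indeed, in coordinates with $\Theta=I$ we have $\operatorname{tr}(FH)\ge\|F\|_{\rm fro}^2+\operatorname{tr}(FW)$, and (5.2) follows by expanding $\|H-F\|_{\rm fro}^2$. In particular, $F$ is the unique minimizer of $|H|_\Theta$ over $H\succeq\Delta$, so it does not depend on the coordinates.

**Lemma 5.1 (Actor step).** *Let $F,V$ belong to $(K_t,\Theta_t)$ and let $F^+,V^+,g^+$ belong to $(K_{t+1},\Theta_t)$. At an actor time,*
$$V-V^+\ge|F-F^+|_{\Theta_t}^2+2\eta g^+.$$

*Proof.* By (5.1), the residual decreases by $G_{K_t}-G_{K_{t+1}}\succeq\eta G_{K_{t+1}}$. Apply (5.2) to the new pair, with $H=F$ and $W=\eta G_{K_{t+1}}$. ∎

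For the next two lemmas, fix $(K,\Theta)$ with $Y:=\mathcal T_K\Theta\preceq\lambda\Theta$ for some $\lambda\ge1$, and write $L=L_K$. In coordinates with $\Theta=I$, define
$$U=LY^{-1/2},\qquad E=U^\top FU-F,\qquad \chi=\|EY^{1/2}\|_{\rm fro}.$$
Here $F=(Y-I)_+$, and $\|U\|\le1$ because $L^\top L\preceq Y$. We also have $L^\top FL=YF+Y^{1/2}EY^{1/2}$ and $YF\succeq F$. Hence, in any coordinates,
$$L^\top FL\succeq F-\sqrt\lambda\,\chi\,\Theta.\tag{5.3}$$

**Lemma 5.2 (Critic step).** *Let $\Theta'=(1-\alpha)\Theta+\alpha Y$, let $F',V'$ belong to $(K,\Theta')$, and put $H=(1-\alpha)F+\alpha L^\top FL$. Then*
$$V-V'\ge\alpha(1-\alpha)\lambda^{-2}\chi^2+|H-F'|_{\Theta'}^2.$$

*Proof.* The new residual is
$$\Delta'=(1-\alpha)\Delta+\alpha L^\top\Delta L.\tag{5.4}$$
Thus $H\succeq\Delta'$. By (5.2), it suffices to prove $V-|H|_{\Theta'}^2\ge\alpha(1-\alpha)\lambda^{-2}\chi^2$.

Use coordinates with $\Theta=I$, and set $\Gamma=\alpha Y(\Theta')^{-1}$, so that $I-\Gamma=(1-\alpha)(\Theta')^{-1}$. The matrices $Y,\Theta',F,\Gamma$ commute, and
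$$(\Theta')^{-1/2}H(\Theta')^{-1/2}=F+\Gamma^{1/2}E\,\Gamma^{1/2}.$$
Therefore $|H|_{\Theta'}^2=V+2\operatorname{tr}(\Gamma FE)+\operatorname{tr}(\Gamma E\Gamma E)$.

Both $\Gamma$ and $F$ are nonnegative nondecreasing functions of $Y$. Since $\|U\|\le1$, the ordered eigenvalues of $F+E=U^\top FU\succeq0$ are at most those of $F$. Von Neumann's trace inequality now gives $\operatorname{tr}[\Gamma(F+E)^2]\le\operatorname{tr}(\Gamma F^2)$, that is, $2\operatorname{tr}(\Gamma FE)\le-\operatorname{tr}(\Gamma E^2)$. Consequently,
$$V-|H|_{\Theta'}^2\ge\operatorname{tr}[\Gamma E(I-\Gamma)E].$$
Finally, $\Theta'\preceq\lambda I$ implies $\Gamma\succeq\alpha Y/\lambda$ and $I-\Gamma\succeq(1-\alpha)I/\lambda$, which gives the required bound. ∎

**Step 2. Consequences of a small decrease.** Define
$$\theta=\min\{a\ge1:\Theta\preceq a\Theta^*\},\qquad f=\min\{a\ge0:F\preceq a\Theta^*\}.$$
The next lemma bounds $f/\theta$ by the quantities $g$ and $\chi$ from Step 1.

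**Lemma 5.3.** *With $\mu=g+(2\sqrt n\,\lambda\chi)^{1/2}$, we have $f\le8\kappa^2(\sqrt\lambda\,\chi+4\lambda\mu)\,\theta$.*

*Proof.* Start in coordinates with $\Theta=I$. Let $P$ be the orthogonal projector onto the action subspace $\mathcal U$, which is $\{0\}\times\mathbb R^k$ in the original coordinates. The range of $L_{K_\Theta}$ is orthogonal to $\mathcal U$, and the range of $L-L_{K_\Theta}$ lies in $\mathcal U$. Hence $G_K(\Theta)=L^\top PL$ and $g=\operatorname{tr}(PLFL^\top)$.

Using $\|U\|\le1$ and $\|Y^{-1/2}F\|_{\rm fro}\le\|F\|_{\rm fro}\le\sqrt n\,\lambda$, we get
$$\|UFU^\top-F\|_{\rm fro}^2\le2\|F\|_{\rm fro}^2-2\operatorname{tr}(FU^\top FU)=-2\operatorname{tr}(FE)\le2\sqrt n\,\lambda\chi.$$
Also $UFU^\top\preceq UYFU^\top=LFL^\top$. Together these give $\|PFP\|\le\mu$. In the original coordinates,
$$F[y]\le\mu\,\Theta[y]\qquad\text{for all }y\in\mathcal U.\tag{5.5}$$

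Take $z$ with $\Theta^*[z]=1$ and $F[z]=f$. The vector $y=(L-L_*)z$ lies in $\mathcal U$. It satisfies $\Theta[y]^{1/2}\le2\sqrt{\lambda\theta}$, because $\Theta[Lz]\le\lambda\theta$ and $\Theta[L_*z]\le\theta$. By (5.3), the triangle inequality for $F[\cdot]^{1/2}$, (5.5) and (2.2),
$$\sqrt f\le F[Lz]^{1/2}+(\sqrt\lambda\,\chi\theta)^{1/2}\le\Big(1-\frac1{2\kappa}\Big)\sqrt f+2\sqrt{\lambda\mu\theta}+(\sqrt\lambda\,\chi\theta)^{1/2}.$$
Rearranging and squaring proves the lemma. ∎

**Step 3. Scalar recursions.** Let $F_t,V_t,f_t,\theta_t$ belong to $(K_t,\Theta_t)$. Let $\delta_t$ and $\beta_t$ be the least nonnegative numbers such that
$$\mathcal T_{K_t}\Theta_t\preceq(1+\delta_t)\Theta_t,\qquad\Theta_t\succeq(1-\beta_t)\Theta^*.$$
Then $f_t\le\delta_t\theta_t$, and $\delta_0,\theta_0,V_0\le\Upsilon$. Put $\nu=\alpha\eta/\kappa$. Let $\nu_t=\nu$ at actor times and $\nu_t=0$ otherwise. We claim that
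$$\delta_{t+1}\le\Big(1-\frac{\alpha}{2\kappa\theta_{t+1}}\Big)\delta_t+3\zeta(1+\delta_t),\tag{5.6}$$
$$\theta_{t+1}\le\theta_t-\nu_t(\theta_t-1)+h_t,\qquad h_t:=f_t+2\zeta(1+\delta_t)\theta_t,\tag{5.7}$$
$$\beta_{t+1}\le(1-\alpha/\kappa)\beta_t+\zeta.\tag{5.8}$$

For (5.6), note that the actor does not increase the residual. By (5.4), the residual of $(K_{t+1},\Theta_t')$ is at most $\delta_t(\Theta_t'-\alpha C)$, and $C\succeq\Theta_t'/(2\kappa\theta_{t+1})$. Passing to $\Theta_{t+1}$ changes the critic and its backup by factors between $e^{-\zeta}$ and $e^{\zeta}$. This multiplies $1+\delta$ by at most $e^{2\zeta}\le1+3\zeta$.

For (5.7), use $\mathcal T_{K_t}\Theta_t\preceq(\theta_t+f_t)\Theta^*$. At an actor time, (5.1) and (2.2) also give
$$\mathcal T_{K_{t+1}}\Theta_t\preceq(1-\eta)\mathcal T_{K_t}\Theta_t+\eta\,[\theta_t-(\theta_t-1)/\kappa]\,\Theta^*.$$
Substitute these bounds into (3.2) and use $e^\zeta\le1+2\zeta$.

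For (5.8), use $\mathcal T_{K_{t+1}}\Theta_t\succeq\mathcal T((1-\beta_t)\Theta^*)$ and (2.2).

Finally, (3.1) and $\Theta^{*22}K^*=\Theta^{*21}$ show that at actor times
$$\|K_{t+1}-K^*\|\le(1-\eta)\|K_t-K^*\|+r^{-1}(1+\|K^*\|)\|\Theta_t-\Theta^*\|,\tag{5.9}$$
where $\|K^*\|\le\Lambda^2$.

**Step 4. The critic becomes bounded in case (i).** Consider a round $[s,s']$ and let $\hat\theta=\max_{s\le t\le s'}\theta_t$. Suppose that
$$h_t\le\frac{\nu}{8m}\,\hat\theta\qquad\text{for }s\le t<s'.\tag{5.10}$$
Summing (5.7) gives $\hat\theta\le\theta_s+\nu\hat\theta/8$. Hence $\hat\theta\le2\theta_s$ and $\theta_{s'}\le(1-3\nu/4)\theta_s+\nu$. Thus (5.10) implies
$$\hat\theta\le2\theta_s,\qquad\theta_{s'}\le\max\{2,(1-\nu/4)\theta_s\}.\tag{5.11}$$

*Most rounds satisfy (5.10).* Put $\lambda=2(1+\delta_0)$. We will choose a horizon $T\le\Upsilon$, and then take $\zeta$ small in terms of $T$. By (5.6) we can ensure $1+\delta_t\le\lambda$ for $t\le T$. The constants used to choose $T$ will depend on neither $T$ nor $\zeta$.

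For $t\le T$, define $D_t=V_t-V(K_{t+1},\Theta_t')$. It is nonnegative by Lemmas 5.1 and 5.2. In coordinates with $\Theta_t'=I$, the error in (3.2) changes the critic by $O(\zeta)$ and its backup by $O(\lambda\zeta)$ in operator norm. The map $H\mapsto H_+$ is $1$-Lipschitz in Frobenius norm, so
$$V_{t+1}\le V(K_{t+1},\Theta_t')+\Upsilon\zeta,\qquad F(K_{t+1},\Theta_t')\preceq F_{t+1}+\Upsilon\zeta\,\Theta_t'.$$
For small $\zeta$, the first inequality gives $\sum_{t\le T}D_t\le V_0+1$.

Let $F^+$ belong to $(K_{t+1},\Theta_t)$. Lemma 5.1 gives $F_t\preceq F^++\sqrt{D_t}\,\Theta_t$, and this is trivial if the actor does not move. Lemma 5.2 gives $\chi\le\Upsilon\sqrt{D_t}$ at this pair, since $\alpha(1-\alpha)\ge\Lambda^{-2}$. Together with (5.3) and $\Theta_t'\preceq\lambda\Theta_t$, it also gives
$$F^+\preceq H+\sqrt\lambda\,\chi\Theta_t\preceq F(K_{t+1},\Theta_t')+\Upsilon\sqrt{D_t}\,\Theta_t.$$
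Combining these inequalities,
$$f_t\le f_{t+1}+\Upsilon(\sqrt{D_t}+\zeta)\theta_t.\tag{5.12}$$
At an actor time we also have $g^+\le D_t/(2\eta)$. Lemma 5.3, applied to $(K_{t+1},\Theta_t)$, then yields
$$f_t\le\Upsilon D_t^{1/4}\theta_t\qquad\text{if $t$ is an actor time and }D_t\le1.\tag{5.13}$$

Call a round $[s,s']\subseteq[0,T]$ *quiet* if $D_t\le\bar D$ for all $s\le t\le s'$. In a quiet round, apply (5.13) at $s'$ and iterate (5.12) backward. This gives $h_t\le\Upsilon(\bar D^{1/4}+\zeta)\hat\theta$ throughout the round. So we can fix $\bar D=1/\Upsilon$ such that, for small $\zeta$, every quiet round satisfies (5.10). Each time belongs to at most two rounds. Hence at most $N_0=2(V_0+1)/\bar D$ rounds in $[0,T]$ are not quiet.

*The iterates reach a trapping region.* Track $\max\{0,\log(\theta/2)\}$ at actor times. By (5.7), any round raises it by at most $m\log(2\lambda)$. By (5.11), a quiet round never raises it, and lowers it by at least $\nu/4$ if the round ends with $\theta>2$. The number of rounds in $[0,T]$ that end with $\theta>2$ is therefore at most
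$$N_1=\big\lceil N_0+(4/\nu)\big(\log\theta_0+N_0m\log(2\lambda)\big)\big\rceil.$$
Now set
$$\bar\delta=\frac{\nu}{32m},\qquad N_2=\Big\lceil\frac{4\kappa}{\alpha}\log\frac{\lambda}{\bar\delta}\Big\rceil,\qquad T=m(N_1+N_2).$$
At least $N_2$ rounds in $[0,T]$ end with $\theta\le2$. In the last step of each, the coefficient in (5.6) is at most $1-\alpha/(4\kappa)$. At the end $s$ of the $N_2$-th such round we therefore have, for small $\zeta$,
$$\theta_s\le2,\qquad\delta_s\le\bar\delta/2+3\lambda\zeta T\le\bar\delta.$$

*The iterates stay there.* Suppose a round starts with $\theta\le2$ and $\delta\le\bar\delta$. For small $\zeta$, (5.6) gives $\delta_t\le2\bar\delta$ during the round. Then $h_t\le(2\bar\delta+4\zeta)\theta_t$, so (5.10) holds. By (5.11), $\theta_t\le4$ during the round and $\theta\le2$ at its end. Now (5.6) gives $\delta_{t+1}\le(1-\alpha/(8\kappa))\delta_t+6\zeta$, which keeps $\delta_t\le\bar\delta$ for small $\zeta$. By induction, $\theta_t\le4$ and $\delta_t\le\bar\delta$ for all $t\ge s$.

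**Step 5. The critic is always bounded in case (ii).** Here $m=1$, and we use the three-point inequality for proximal steps (Chen and Teboulle, 1993). For related analysis of discounted problems, see Liu, Li and Wei (2025). The minimizing property of (3.1) and $\Theta_t^{22}\succeq rI$ give, for every $x$,
$$\Theta_t[\Pi_{K_{t+1}}x]+(\gamma^{-1}+r)\|(K_{t+1}-K^*)x\|^2\le\Theta_t[\Pi_{K^*}x]+\gamma^{-1}\|(K_t-K^*)x\|^2.$$
Let $\Sigma$ solve $\Sigma=I+L_*\Sigma L_*^\top$. By (2.2), $I\preceq\Sigma\preceq\Upsilon I$. Put
$$a_t=\operatorname{tr}(\Sigma\Theta_t),\qquad q_t=(\gamma^{-1}+r)\|(K_t-K^*)M\Sigma^{1/2}\|_{\rm fro}^2.$$
Averaging the inequality over $x=Mz$ with $z\sim N(0,\Sigma)$ yields
$$\operatorname{tr}(\Sigma\,\mathcal T_{K_{t+1}}\Theta_t)+q_{t+1}\le\operatorname{tr}(\Sigma C)+(1-\|\Sigma\|^{-1})a_t+(1-\eta)q_t.$$
By (3.2), it follows that
$$a_{t+1}+\alpha q_{t+1}\le e^\zeta\Big[\big(1-\min\{\alpha/\|\Sigma\|,\eta\}\big)(a_t+\alpha q_t)+\alpha\operatorname{tr}(\Sigma C)\Big].$$
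For small $\zeta$, this gives $a_t\le\Upsilon$, and hence $\theta_t\le\Upsilon$, for all $t\ge s:=0$.

**Step 6. Linear convergence.** In both cases, $\delta_s\le\Upsilon$ and $\theta_t\le\Upsilon$ for $t\ge s$. For small $\zeta$, (5.6) now gives
$$\delta_t\le\Upsilon e^{-(t-s)/\Upsilon}+\Upsilon\zeta\qquad(t\ge s).$$
A bound of the same form holds for $h_t$. Since $\nu_t=\nu$ at least once in every $m$ steps, (5.7) gives such a bound for $\theta_t-1$. By (5.8) it holds for $\beta_t$, and therefore for $\|\Theta_t-\Theta^*\|\le\Lambda\max\{\theta_t-1,\beta_t\}$. By (5.9) it holds for $\|K_t-K^*\|$, with the exponential term multiplied by $1+\|K_s-K^*\|$.

In case (ii), $s=0$, and the error bound follows. In case (i), $s\le T\le\Upsilon$ and $\theta_t\le(2\lambda)^T\theta_0$ for $t\le s$. By (5.9), both errors are at most $e^\Upsilon$ up to time $s$, and the error bound follows again. In both cases we have shown that $\delta_t\le\Upsilon$ for all $t$. Since $\mathcal T_{K_{t+1}}\Theta_t\preceq\mathcal T_{K_t}\Theta_t$, this proves the last assertion. ∎

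### 5.2 Proof of Theorem 4.3

For $\alpha=1$, Lemma 5.2 no longer controls $\chi$. We use a different potential, and show that the inverse of the critic is almost nondecreasing.

**Step 1. The inverse critic.** Define
$$\psi(K,\Theta)=\operatorname{tr}(\Theta^{-1}F)=\max\{\operatorname{tr}(Z\Delta):0\preceq Z\preceq\Theta^{-1}\}.$$
By the second expression, an actor step does not increase $\psi$.

**Lemma 5.4.** *Let $\Theta'=\mathcal T_K\Theta$ and $D=\psi(K,\Theta)-\psi(K,\Theta')$. Then $D\ge0$ and*
$$(\mathcal T_K\Theta')^{-1}\succeq(\Theta')^{-1}-DC^{-1}.$$

*Proof.* Use coordinates with $\Theta'=I$. Then $L^\top\Theta L=I-C$ and $\Delta'=L^\top\Delta L$. Let $P$ project onto the positive eigenspace of $\Delta'$, and put $Z=P+PCP$. We have
$$Z^{1/2}L^\top\Theta LZ^{1/2}=P-(PCP)^2\preceq I,$$
so $LZL^\top\preceq\Theta^{-1}$. Consequently,
$$\psi(K,\Theta)\ge\operatorname{tr}(Z\Delta')=\psi(K,\Theta')+\operatorname{tr}(CF').$$
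Thus $D\ge\operatorname{tr}(CF')\ge0$, which implies $F'\preceq DC^{-1}$. Finally, $(I+\Delta')^{-1}\succeq(I+F')^{-1}\succeq I-F'$. ∎

Write $\Theta_{(j)},\delta_{(j)},\theta_{(j)},\psi_{(j)}$ for the values at time $t_j$, and put $e_j=\psi_{(j)}-\psi_{(j+1)}\ge0$. The first backup of round $j$ produces $\mathcal T\Theta_{(j)}$. Summing Lemma 5.4 over the remaining backups gives
$$\Theta_{(j+1)}^{-1}\succeq(\mathcal T\Theta_{(j)})^{-1}-e_jC^{-1},\qquad\sum_je_j\le\psi_{(0)}\le\Upsilon.\tag{5.14}$$
The length of the round does not appear in this inequality.

**Step 2. Controllability bounds the critic.** For $e>0$, we have
$$(\Theta^{-1}+eC^{-1})^{-1}[z]=\min_y\{\Theta[z-y]+C[y]/e\}.$$
Hence (5.14) provides, for each $z$, a vector $y$ that is linear in $z$ and satisfies
$$\Theta_{(j+1)}[z-y]\le(\mathcal T\Theta_{(j)})[z],\qquad C[y]\le e_j\,(\mathcal T\Theta_{(j)})[z].\tag{5.15}$$
If $e_j=0$, take $y=0$.

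Let $\ell=d+1$ and $\bar e=(4b\ell)^{-2}$. We claim that
$$e_j,\dots,e_{j+\ell-1}\le\bar e\quad\Longrightarrow\quad\Theta_{(j+\ell)}\preceq16bC.\tag{5.16}$$

Given $z$, begin with the cheapest trajectory from $z_0=z$ to $z_\ell=0$. We modify it in $\ell$ stages. At stage $i$ we have a trajectory $z_0,\dots,z_{\ell-i}$, whose energy is defined as
$$\mathcal E_i=\Big(\sum_{l<\ell-i}C[z_l]+\Theta_{(j+i)}[z_{\ell-i}]\Big)^{1/2}.$$
Initially $\mathcal E_0^2\le b\,C[z]$.

To pass to the next stage, delete the last point. The new last point satisfies
$$(\mathcal T\Theta_{(j+i)})[z_{\ell-i-1}]\le C[z_{\ell-i-1}]+\Theta_{(j+i)}[z_{\ell-i}].$$
Apply (5.15) to it, obtaining $y$ with $C[y]\le\bar e\,\mathcal E_i^2$. Then subtract the final $\ell-i$ points of the cheapest trajectory ending at $y$. The result is again a trajectory. By Minkowski's inequality, $\mathcal E_{i+1}\le(1+\sqrt{b\bar e})\mathcal E_i$. The first point moves by at most $\sqrt{b\bar e}\,\mathcal E_i$ in the norm $C[\cdot]^{1/2}$.

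Since $\ell\sqrt{b\bar e}=1/(4\sqrt b)$, all energies are at most $2(b\,C[z])^{1/2}$. The single point $\tilde z$ that remains at the end is linear in $z$ and satisfies
$$C[\tilde z-z]\le C[z]/4,\qquad\Theta_{(j+\ell)}[\tilde z]\le4b\,C[z]\le16b\,C[\tilde z].$$
The first inequality shows that $z\mapsto\tilde z$ is invertible. This proves (5.16).

**Step 3. Convergence.** By (5.14) and (5.16), $\Theta_{(j)}\preceq16bC$ for all but at most $\ell(1+\psi_{(0)}/\bar e)\le\Upsilon$ indices $j$.

A backup turns the inequality $\Delta\preceq\delta\Theta$ into $\Delta'\preceq\delta(\Theta'-C)$. So $\delta$ never increases, and it contracts by $1-1/(16b)$ in every round that ends with $\Theta_{(j)}\preceq16bC$. Therefore
$$e_j\le\psi_{(j)}\le n\delta_{(j)}\le e^{\Upsilon-j/\Upsilon}.$$
Applying (5.16) again gives $\Theta_{(j)}\preceq16bC$ for all $j\ge\Upsilon$.

For these $j$, (2.2) gives $\mathcal T\Theta_{(j)}\preceq16b\kappa C$. After enlarging $\Upsilon$, we also have $16b\kappa e_j\le1/2$. Then (5.14) implies $\Theta_{(j+1)}\preceq(1-16b\kappa e_j)^{-1}\mathcal T\Theta_{(j)}$, and (2.2) yields
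$$\theta_{(j+1)}-1\le(1-1/\kappa)(\theta_{(j)}-1)+\Upsilon e_j.$$
Together with (5.8), this proves the bound for the critic. The bound for the actor follows from (5.9) with $\eta=1$. ∎

### 5.3 Proof of Theorem 4.4

Take $\zeta=\sqrt\epsilon/\Upsilon$, and suppose (3.2) has held at all steps before $t$. The run could be continued with exact steps, so Theorem 4.2 applies at time $t$. In particular, $\Theta_t\succ0$ and $\mathcal T_{K_{t+1}}\Theta_t\preceq\Upsilon\Theta_t$.

Condition on the past, and let $\bar\Delta=\Theta_t^{-1/2}(\mathcal T_{K_{t+1}}\Theta_t-\Theta_t)\Theta_t^{-1/2}$. With $w_i$ the noise of the $i$-th query,
$$\mathbb E[\xi_i\mid v_i]=\|S\|\,\bar\Delta[v_i]+\operatorname{tr}(S\Psi),\qquad\frac{|\xi_i|}{\|S\|}\le\Upsilon\|v_i\|^2+2\|w_i\|^2.$$
A standard Gaussian $v$ satisfies $\mathbb E[(\bar\Delta[v]+a)(vv^\top-I)]=2\bar\Delta$ for every constant $a$. Hence the update (3.3) has mean $\Theta_t'$.

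Each entry of $\Theta_t^{-1/2}(\Theta_{t+1}-\Theta_t')\Theta_t^{-1/2}$ is a centered polynomial of degree at most four in Gaussian variables, with variance at most $\Upsilon/N$. Any such polynomial $X$ satisfies $\mathbb P(|X|>a\|X\|_{L^2})\le e^{-c\sqrt a}$ for $a\ge2$, where $c>0$ is absolute (Janson, 1997, Theorem 6.7). With the stated $N$, this matrix therefore has norm at most $(1-\alpha)\zeta/2$ with probability at least $1-p/T$. Since $\Theta_t'\succeq(1-\alpha)\Theta_t$, condition (3.2) then holds at step $t$.

A union bound and Theorem 4.2 give $\|K_T-K^*\|^2\le\epsilon/\Upsilon$ with probability at least $1-p$. For $K=K_T$, completing the square gives
$$Q+K^\top RK+(A-BK)^\top P^*(A-BK)=P^*+(K-K^*)^\top\Theta^{*22}(K-K^*)\preceq P^*+\omega Q,$$
where $\omega=\Lambda^2\|K-K^*\|^2\le1/2$. By this Lyapunov inequality, $K$ is stabilizing and $P_K\preceq P^*/(1-\omega)$. The formula for $J$ gives $J(K_T)-J(K^*)\le\epsilon$.

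Finally, the query covariance has norm at most $(1+\|K_{t+1}\|^2)\|\Theta_t\|/r$. The two claims about it follow from parts (i) and (ii) of Theorem 4.2. ∎

## 6 Conclusion

On the linear quadratic regulator, a proximal actor coupled with relaxed Bellman backups finds the optimal pair from any initial policy, whatever the relative speed of the two updates. Optimistic policy iteration does so on controllable systems under every evaluation schedule.

These results concern critics that approximate a Bellman backup in the sense of (3.2). They do not cover unpreconditioned on-policy temporal difference updates. The intermediate policies may be unstable, which is why the sample bound uses a simulator. We have not optimized the polynomial exponents, and we do not know whether Theorem 4.3 extends to finite actor stepsizes or relaxed backups.

## Appendix A Proofs of the Auxiliary Results

### A.1 Proof of Proposition 3.1

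Let $A=B=Q=I_d$ and $R=\operatorname{diag}(i(i+1))_{i\le d}$. Choose $P=\operatorname{diag}(p_i)$ with $p_i\in\{i+1,-i\}$, so that $R+P=P^2$. The critic $\Theta=C+M^\top PM$ has $\Theta^{22}=P^2\succ0$ and greedy gain $\bar K=P^{-1}$. Since $\Pi_{\bar K}^\top\Theta\Pi_{\bar K}=P$, we have $\mathcal T_{\bar K}\Theta=\Theta$.

The $i$-th closed-loop eigenvalue is $i/(i+1)$ or $(i+1)/i$. Hence exactly one of the $2^d$ choices is stabilizing. For each choice, no product of two eigenvalues of $L_{\bar K}$ equals one. Thus $\Theta_K$ is unique and smooth near $\bar K$.

By (2.1), the map $K\mapsto\mathcal T_K\Theta$ has zero derivative at $\bar K$. By implicit differentiation, so does $K\mapsto\Theta_K$. The Jacobian of the explicit iteration is therefore left multiplication by $I-\gamma P^2$, which is a contraction for $\gamma<2/(d+1)^2$. For the implicit iteration it is left multiplication by $(I+\gamma P^2)^{-1}$, which is a contraction for every $\gamma>0$. ∎

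### A.2 Divergence on a Nonlinear System

The following example shows that monotonicity of the Bellman operator does not suffice for convergence of optimistic policy iteration. It exploits periodicity, which van der Wal (1980) excludes in his analysis of the average-reward case.

A state is a pair $(i,a)$ with $i\in\{0,1,2\}$ and $a>0$, and its cost is $a$. An action selects one of the following edges out of $i$ and multiplies $a$ by the weight of that edge:
$$0\xrightarrow{1/2}0,\qquad0\xrightarrow{1}1,\qquad1\xrightarrow{4}0,\qquad1\xrightarrow{2}2,\qquad2\xrightarrow{2}1.$$
Every state can be driven to zero cost exponentially fast. Value functions of the form $a\,h_i$ are closed under backups, and the optimal one has $h=(2,9,19)$.

Let $h^{(j)}=(2\cdot4^j,\ 4^j-1,\ 4^{j+1}-1)$. Since $h_1^{(j)}<h_0^{(j)}/2$ and $2h_2^{(j)}<4h_0^{(j)}$, the unique greedy policy is $0\to1\to2\to1$. Two backups under this policy send $h$ to $(2+2h_2,\ 3+4h_1,\ 3+4h_2)$, and so send $h^{(j)}$ to $h^{(j+1)}$. Optimistic policy iteration with rounds of length two therefore diverges from $h^{(0)}=(2,0,3)$.
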